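\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Nuclear Norm Completion from Deterministic Sampling Patterns\\ under an Optimal Spectral Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral guarantees proved so far for nuclear norm minimization on a sparse regular sampling pattern need at least order $n^{3/2}$ entries of an $n\times n$ matrix. A rate of $O(nr^2)$ for rank $r$ has been claimed twice. The proof of Bhojanapalli and Jain has a known gap, and we give a counterexample to the statement of Lee, Mazumder, Song and Honorio for symmetric matrices. We then prove a guarantee that does give this rate. Nuclear norm minimization is exact whenever $288\gamma<\kappa$, where $\gamma$ is a spectral distance between the observation graph and the complete graph, and $\kappa$ is the least eigenvalue of the Gram matrices of the singular vectors on the neighborhoods of the graph. The matrix may be rectangular and coherent. The graph may be irregular and may carry any nonnegative weights, which the algorithm need not know. Up to its constant, the condition cannot be weakened for any algorithm. We also bound the mean absolute error of noisy completion by a multiple of the noise level, and prove exact recovery under adversarial corruptions.
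\end{abstract}

\section{Introduction}

In low-rank matrix completion, one sees some entries of a matrix of rank $r$ and wishes to infer the others. When the entries are drawn at random, the standard method of nuclear norm minimization \cite{CR} is known to succeed with an optimal number of them \cite{Har,Yan}. Much less is known when the sampling pattern is simply given.

A natural approach is to regard the observed positions as the edges of a graph and to ask that this graph be well connected. Bhojanapalli and Jain \cite{BJ} stated that a regular expander with $O(nr^2)$ edges suffices for strongly incoherent matrices. Burnwal and Vidyasagar \cite{BV} found a gap in the proof and established a result that needs far more entries. Lee, Mazumder, Song and Honorio \cite{LMSH} extended that result to irregular graphs. Their main theorem asserts the rate $O(nr^2)$ for symmetric matrices under standard incoherence alone, and they ask for a rectangular version.

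We show that this main theorem is false: some condition must link the singular vectors to the neighborhoods of the graph. Our main result is that a one-sided condition of this kind is enough. It yields the inequality proposed in \cite{LMSH} for all rectangular matrices, with the constant $3$ replaced by $288/\kappa$. In particular it proves the statement of \cite{BJ}, with a larger constant and under a much weaker hypothesis. The general form of the result needs no incoherence and allows the graph to be reweighted, so it remains valid when an adversary reveals additional entries.

The earlier proofs construct a dual certificate. We instead bound the error matrix directly, one scale at a time. At each scale, a fixed point argument removes a few rows and columns so that sampling is injective on what remains.

\paragraph{Notation}
We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms, and $\|x\|$ for the Euclidean norm of a vector. The all-ones matrix is $J$, the second largest singular value of $X$ is $\sigma_2(X)$, and $[n]=\{1,\dots,n\}$. The symbol $\gtrsim$ hides an absolute constant.

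\section{Problem Definition and Previous Results}

\subsection{Problem Definition}

The unknown matrix $M\in\R^{n_1\times n_2}$ has rank $r\ge1$ and compact singular value decomposition $U\Sigma V^\top$. The rows of $U$ and $V$, written as column vectors, are $u_i,v_j\in\R^r$. Entries are observed on a fixed nonempty set $\Omega\subseteq[n_1]\times[n_2]$ of density $p=|\Omega|/(n_1n_2)$, and $P_\Omega$ sets all other entries to zero. For \textbf{exact completion} we solve
\begin{equation}\label{eq:nnm}
\min_X\|X\|_*\quad\text{subject to}\quad P_\Omega(X)=P_\Omega(M).
\end{equation}
For \textbf{approximate completion} the data are $Y=P_\Omega(M+E)$, and we solve
\begin{equation}\label{eq:cnnm}
\min_X\|X\|_*\quad\text{subject to}\quad \|P_\Omega(X-Y)\|_F\le\delta.
\end{equation}
The observation graph $\G$ is the bipartite graph with edge set $\Omega$, and $A_\G$ is its biadjacency matrix. The standard incoherence assumption is the following.
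\begin{itemize}
\item[\textbf{A1}] $\|u_i\|^2\le\mu_0r/n_1$ and $\|v_j\|^2\le\mu_0r/n_2$ for all $i$ and $j$.
\end{itemize}

\subsection{Previous Results on Nuclear Norm Minimization}

\subsubsection{When Sampling is Random}

A line of work beginning with \cite{CR} has recently reached the optimal order.

\begin{theorem}[\cite{Har,Yan}]
Fix an $n\times n$ matrix $M$ satisfying \textup{\textbf{A1}}. If $\Omega$ is uniformly random and $|\Omega|\gtrsim\mu_0rn\log n$, then with high probability \eqref{eq:nnm} has the unique solution $M$.
\end{theorem}

For \eqref{eq:cnnm}, Cand\`es and Plan \cite{CP} obtained a Frobenius error of order $\delta\sqrt{\min(n_1,n_2)/p}$. In these results $M$ is fixed before $\Omega$ is drawn, so they say nothing about any particular pattern.

\subsubsection{When Sampling is Deterministic}

Lee et al.\ describe $\G$ by three numbers. The first two measure how uneven the degrees are: $n_2\xi_1^2$ is the sum of the squared deviations of the row degrees from their mean, and $n_1\xi_2^2$ is the same sum for the columns. To obtain the third, average the maximum row degree and the maximum column degree, and subtract the algebraic connectivity. Then $\psi$ is the larger of the values so obtained for $\G$ and for its bipartite complement. Lemma 5 of \cite{LMSH}, which is unaffected by the error discussed below, states that
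\begin{equation}\label{eq:lee}
\|A_\G-pJ\|\le\xi_1+\xi_2+\psi .
\end{equation}
The papers \cite{BJ,BV,LMSH} also use a strong incoherence assumption.
\begin{itemize}
\item[\textbf{A2}] $\|p^{-1}\sum_{i\in S}u_iu_i^\top-I_r\|\le\theta$ for \emph{every} $S\subseteq[n_1]$ whose size lies between the least and the greatest column degree, and likewise for the $v_j$ and the row degrees.
\end{itemize}
The most general spectral guarantee for \eqref{eq:nnm} that we know to have been proved is the following.

\begin{theorem}[Theorem 7 in \cite{LMSH}, extending \cite{BV}]\label{thm:old}
Assume \textup{\textbf{A1}} and \textup{\textbf{A2}}, and put $\gamma_0=\mu_0r\sqrt{n_1n_2}\,(\xi_1+\xi_2+\psi)/|\Omega|$. If $\theta+\gamma_0<1$ and
\[
\gamma_0+\sqrt{\frac{r(\theta^2+\gamma_0^2)}{p(1-\theta-\gamma_0)}}<1,
\]
then \eqref{eq:nnm} has the unique solution $M$.
\end{theorem}

Two statements with better rates have appeared. We quote them for $n_1=n_2=n$.

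\begin{claim}[Theorem 4.2 in \cite{BJ}]\label{cl:bj}
Let $\G$ be $d$-regular with $\sigma_2(A_\G)\le C\sqrt d$. Under \textup{\textbf{A1}} and \textup{\textbf{A2}} with $\theta\le1/6$, the program \eqref{eq:nnm} recovers $M$ once $d\ge36C^2\mu_0^2r^2$.
\end{claim}

\begin{claim}[Theorem 5 in \cite{LMSH}]\label{cl:lee}
Let $M$ and $\Omega$ be symmetric. Under \textup{\textbf{A1}} alone, the program \eqref{eq:nnm} recovers $M$ once $|\Omega|>3\mu_0rn(\xi_1+\xi_2+\psi)$.
\end{claim}

These results have the following shortcomings.
\begin{itemize}
\item Theorem \ref{thm:old} requires $p>r(\theta^2+\gamma_0^2)$. A $d$-regular graph with $d\le n/2$ has $\sigma_2^2\ge d/2$, so the theorem needs $|\Omega|\gtrsim\max\{r\theta^2n^2,\ \mu_0(nr)^{3/2}\}$.
\item The proof of Claim \ref{cl:bj} has a gap; see the appendix of \cite{BV}.
\item Claim \ref{cl:lee} is false (Proposition \ref{prop:false}). Its proof treats $Z\mapsto UU^\top ZUU^\top$ and $Z\mapsto(I-UU^\top)Z(I-UU^\top)$ as complementary projections, which loses the two off-diagonal blocks of $Z$.
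\item For $r\ge2$ and fixed $\theta<1$, \textbf{A2} can hold on a regular graph only if a constant fraction of the entries is observed (Lemma \ref{lem:dense}).
\end{itemize}
Guarantees for other algorithms are reviewed in Appendix \ref{app:related}.

\section{Matrix Completion under an Optimal Spectral Condition}

\subsection{Weighted Observation Graph Properties}

A \emph{weighting} of $\G$ is an entrywise nonnegative matrix $W$ that vanishes outside $\Omega$. The \emph{uniform weighting} is $W=A_\G/p$. We attach two numbers to a weighting:
\begin{align*}
\gamma_W&:=\big\|\diag(\|u_i\|)\,(W-J)\,\diag(\|v_j\|)\big\|,\\
\kappa_W&:=\min\Big\{1,\ \min_i\lambda_{\min}\Big(\sum_jW_{ij}v_jv_j^\top\Big),\ \min_j\lambda_{\min}\Big(\sum_iW_{ij}u_iu_i^\top\Big)\Big\}.
\end{align*}
The first measures \emph{how far the graph is from complete}, with each node counted according to its leverage. Under \textbf{A1},
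\[
\gamma_W\le\bar\gamma_W:=\frac{\mu_0r}{\sqrt{n_1n_2}}\,\|W-J\|.
\]
The second measures \emph{how well the observations in a row or column determine it} when the singular subspace is known. It involves only the $n_1+n_2$ neighborhoods of $\G$, and only lower bounds. For the uniform weighting, \textbf{A2} implies $\kappa_W\ge1-\theta$. A two-sided version of this local condition was introduced by Li, Liang and Risteski \cite{LLR} for alternating minimization.

\subsection{Theoretical Results for Exact Completion}

The following is our main theorem. Its proof is in Appendix \ref{app:exact}.

\begin{theorem}[Exact completion]\label{thm:exact}
Let $M$ be any $n_1\times n_2$ matrix of rank $r$, and let $\Omega$ be any sampling set. If some weighting $W$ satisfies
\begin{equation}\label{eq:main}
288\,\gamma_W<\kappa_W,
\end{equation}
then \eqref{eq:nnm} has the unique solution $M$.
\end{theorem}

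The weighting appears only in the analysis, and it may depend on $M$. The condition contains no logarithm, no condition number and no bound on the degrees. It also allows coherent matrices. For instance, a fully observed row with weights $1$ contributes nothing to $\gamma_W$, whatever its leverage.

\begin{corollary}\label{cor}
Assume \textup{\textbf{A1}}, and suppose that the uniform weighting has $\kappa_W=\kappa>0$. Then \eqref{eq:nnm} has the unique solution $M$ in each of the following cases.
\begin{itemize}
\item[(a)] $|\Omega|>(288/\kappa)\,\mu_0r\sqrt{n_1n_2}\,(\xi_1+\xi_2+\psi)$.
\item[(b)] All rows have degree $d_1$, all columns have degree $d_2$, $\sigma_2(A_\G)\le C\sqrt{\max(d_1,d_2)}$, and
\[
|\Omega|>(288\,C/\kappa)^2\,\mu_0^2r^2\max(n_1,n_2).
\]
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from \eqref{eq:lee}. In part (b) we have $\bar\gamma_W=\mu_0r\sigma_2(A_\G)/\sqrt{d_1d_2}\le C\mu_0r/\sqrt{\min(d_1,d_2)}$ and $|\Omega|=\min(d_1,d_2)\max(n_1,n_2)$.
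\end{proof}

Part (a) is a corrected form of Claim \ref{cl:lee} that also covers rectangular matrices. Part (b) with $\kappa\ge5/6$ gives Claim \ref{cl:bj} up to its constant. For bounded $\mu_0$ and $1/\kappa$, it lowers the requirement of Theorem \ref{thm:old} from $\max\{r\theta^2n^2,(nr)^{3/2}\}$ entries to $O(nr^2)$.

Unlike \textbf{A2}, a lower bound on $\kappa$ is typical on sparse graphs. Fix a $d$-regular pattern and an $n\times n$ matrix satisfying \textbf{A1}, and relabel the rows and columns of the matrix by a uniformly random permutation. By the matrix Chernoff bound for sampling without replacement \cite[Theorem 2.2]{Tro}, each of the $2n$ Gram matrices has an eigenvalue below $1/2$ with probability at most $re^{-d/(8\mu_0r)}$. Thus $\kappa\ge1/2$ for most relabelings once $d\gtrsim\mu_0r\log n$.

\subsection{Theoretical Results for Noisy and Corrupted Observations}

The next two theorems are proved in Appendices \ref{app:noisy} and \ref{app:corrupt}.

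\begin{theorem}[Approximate completion]\label{thm:noisy}
Suppose that $\|P_\Omega(E)\|_F\le\delta$, and let $\hat M$ solve \eqref{eq:cnnm}. Let $W$ be a weighting with largest entry $w$.
\begin{itemize}
\item[(a)] If $512\gamma_W<\kappa_W$, then $\|\hat M-M\|_F\le58\sqrt r\,w\,\delta/\kappa_W$.
\item[(b)] If \textup{\textbf{A1}} holds and $512\bar\gamma_W<\kappa_W$, then
\[
\frac1{n_1n_2}\sum_{i,j}|\hat M_{ij}-M_{ij}|\le23\,\delta\sqrt{\frac{w}{\kappa_Wn_1n_2}}.
\]
\end{itemize}
\end{theorem}

To compare with earlier bounds, take the uniform weighting, so that $w=1/p$, and treat $\kappa_W$ as a constant. Part (a) is then smaller in order than the bound $\delta\sqrt{\min(n_1,n_2)/p}$ of \cite{CP,BV,LMSH} by the factor $\sqrt{p\min(n_1,n_2)/r}$. Part (b) gives $O(\delta/\sqrt{|\Omega|})$, which improves on what that bound implies by the factor $\sqrt{\min(n_1,n_2)}$. For independent $\sigma$-sub-Gaussian noise, the choice $\delta=4\sigma\sqrt{|\Omega|}+2\sigma\sqrt{\log(1/\eta)}$ made in \cite{LMSH} is valid with probability at least $1-\eta$. The mean absolute error is then $O(\sigma)$ as long as $\log(1/\eta)\le|\Omega|$.

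\begin{theorem}[Exact completion with corruptions]\label{thm:corrupt}
Assume \textup{\textbf{A1}}. Suppose that the uniform weighting has $\kappa_W=\kappa>0$ and $\bar\gamma_W\le10^{-4}\kappa$, and put $\beta=10^{-6}\kappa/(\mu_0r)$. Let $P_\Omega(E)$ have at most $\beta pn_2$ nonzero entries in each row and at most $\beta pn_1$ in each column, with arbitrary positions and values. Then $M$ is the unique minimizer of
\[
\|X\|_*+\lambda\sum_{(i,j)\in\Omega}|X_{ij}-Y_{ij}|,\qquad\text{where }\lambda=\frac{10^5\mu_0r}{\kappa p\sqrt{n_1n_2}}.
\]
\end{theorem}

A corrupted fraction of order $1/(\mu_0r)$ was known to be tolerable for this program when all, or nearly all, entries of each row and column are observed \cite{HKZ,CJSC}. Theorem \ref{thm:corrupt} retains this fraction on sparse deterministic patterns.

\section{Explicit Examples}

We first show that the local condition cannot be dropped, even for symmetric matrices. The obstruction is of the kind that Bhojanapalli and Jain noted for general matrices \cite[Claim 5.2]{BJ}. Both propositions below are proved in Appendix \ref{app:examples}.

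\begin{proposition}[Incoherence alone is insufficient]\label{prop:false}
For each prime $q\ge11$ there are a symmetric $q$-regular pattern with $n=q^2$ and a positive semidefinite matrix $M$ of rank one that satisfy the hypotheses of Claim \ref{cl:lee}, although $M$ does not solve \eqref{eq:nnm}.
\end{proposition}

For large $q$ and zero noise, the same example contradicts the approximate version of the claim \cite[Theorem 6]{LMSH}. Next we show that the form of \eqref{eq:main} is forced.

\begin{proposition}[Optimality]\label{prop:sharp}
In each case below there is a symmetric pattern, with a weighting that is constant on it, on which two distinct positive semidefinite matrices of rank $r$ agree. Both matrices satisfy \textup{\textbf{A1}} and have the stated parameters.
\begin{itemize}
\item[(a)] Let $t\ge r$ be a prime power and $\mu_0=t/r$. The pattern is regular of degree $d=\mu_0^2r^2$, it has $\sigma_2(A_\G)=\sqrt d$, and the uniform weighting has $\bar\gamma_W=\kappa_W=1$.
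\item[(b)] Let $q$ be a prime power, let $s,m$ be integers with $\sqrt q\le s<m\le q/r$, and let $\mu_0=q/(mr)$. Then $\kappa_W=s/m$ and $\bar\gamma_W\le3\kappa_W$.
\end{itemize}
\end{proposition}

By (a), no algorithm admits a constant below $1$ in place of $288$, and the order $\mu_0^2r^2$ in Corollary \ref{cor}(b) is necessary even for Ramanujan graphs. In (b), for each $r$ the pair $(\mu_0,\kappa_W)$ can approach any point of $[1,\infty)\times(0,1)$ as $q$ grows. So the condition is optimal up to an absolute constant throughout the range of the three parameters.

\section{Concluding Remarks}

A spectral bound on the observation graph, together with a lower bound on the local Gram matrices, makes nuclear norm minimization exact. In terms of these two quantities, no method does better by more than a constant factor. This optimality is a worst-case statement, and a particular matrix may be recoverable from fewer entries. We have not tried to optimize the constants. The best constant in \eqref{eq:main}, which lies between $1$ and $288$, remains to be determined.

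\appendix

\section{Notation}\label{app:notation}

Let $T$ be the space of matrices of the form $BV^\top+UB'^\top$. The associated orthogonal projections are
\[
P_{T^\perp}(Z)=(I-UU^\top)Z(I-VV^\top),\qquad P_T(Z)=Z-P_{T^\perp}(Z).
\]
We write $H=W-J$ and $\|Z\|_W^2=\sum_{i,j}W_{ij}Z_{ij}^2$. Sums over $i$ and $j$ always run over $[n_1]$ and $[n_2]$, even for matrices with additional rows or columns.

The lemmas are stated under a \emph{standing assumption}. We are given positive numbers $\rho_i\ge\|u_i\|^2$, $\nu_j\ge\|v_j\|^2$, $g$ and $\kappa$ such that
\begin{equation}\label{eq:standing}
\big\|\diag(\sqrt{\rho_i})\,H\,\diag(\sqrt{\nu_j})\big\|\le g,\qquad 42g\le\kappa\le\kappa_W.
\end{equation}
In particular $\kappa\le1$. For any $g>\gamma_W$, the first inequality holds with $\rho_i=\|u_i\|^2+\eta$ and $\nu_j=\|v_j\|^2+\eta$ when $\eta>0$ is small enough.

For a set $S$ of rows and a set $S'$ of columns, put $\rho(S)=\sum_{i\in S}\rho_i$ and $\nu(S')=\sum_{j\in S'}\nu_j$. Call a matrix $D$ \emph{admissible} if $\sum_jD_{ij}^2\le\rho_i$ for all $i$ and $\sum_iD_{ij}^2\le\nu_j$ for all $j$. The matrix $UV^\top$ is admissible.

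\section{Related Works on Deterministic Sampling}\label{app:related}

The closest hypotheses to ours are those of Li, Liang and Risteski \cite{LLR}. They assume \textbf{A1}, two-sided bounds on the local Gram matrices, and a weighting that is given to the algorithm. Their guarantee for alternating minimization requires, among other things, $\bar\gamma_W=O(\kappa_W/(rK^{3/2}))$, where $K$ is the condition number of $M$. Xu, Li and Lin \cite{XLL} analyze projected gradient descent on Ramanujan graphs under \textbf{A2}, with $O(\mu_0^2K^2nr^3)$ entries. Liu et al.\ \cite{Liu} show that nonsingular local Gram matrices are necessary for identifiability. They prove that \eqref{eq:nnm} is exact if $\kappa_W>3/4$ for the unscaled weighting $W=A_\G$, so that every neighborhood must carry most of the leverage. Heiman, Schechtman and Shraibman \cite{HSS} bound the approximation error on expanders, without exact recovery.

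Several ingredients of our proof have precedents. Lemma \ref{lem:mix} is a form of the expander mixing argument used in \cite{HSS,BJ}. Reweighting the observed entries appears in \cite{HSS,CG}, and sampling conditions adapted to leverage appear in \cite{CBSW}. Capping leverage scores by shrinking a few rows is an idea of Cohen et al.\ \cite{Coh}. That most local Gram matrices survive a perturbation of the subspace is used in \cite{LLR}. The integration over scales follows the proof of the Marcinkiewicz interpolation theorem. What we add is the simultaneous fixed point construction of Lemma \ref{lem:core} and the inequality that it yields in Lemma \ref{lem:scale}.

\section{Proof of the Recovery Theorems}

We begin with two lemmas. The first says that sampling stays injective after rows and columns are discarded and a low-rank term is added to $T$, provided that a few more rows and columns are given up.

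\begin{lemma}\label{lem:core}
Assume \eqref{eq:standing}. Let $S_0\subseteq[n_1]$ and $S_0'\subseteq[n_2]$, and let $Z$ be a matrix for which $P_{T^\perp}(Z)$ has rank at most $k$, where $k\ge0$. Then there are sets $S\supseteq S_0$ and $S'\supseteq S_0'$ such that
\begin{gather}
\rho(S)+\nu(S')\le2\rho(S_0)+2\nu(S_0')+16gk,\label{eq:size}\\
\sum_{i\notin S,\ j\notin S'}Z_{ij}^2\le\frac2\kappa\sum_{i\notin S_0,\ j\notin S_0'}W_{ij}Z_{ij}^2.\label{eq:inj}
\end{gather}
In particular, $\|Z\|_F^2\le(2/\kappa)\|Z\|_W^2$ for every $Z\in T$.
\end{lemma}

\begin{proof}
Write $Z=BV^\top+UB'^\top+XX'^\top$, where $X$ and $X'$ have $k$ columns. Fix $\eps\in(0,1)$. For $\phi\in[0,1]^{n_1}$ and $\Phi=\diag(\phi)$, define
\[
\hat U=\begin{pmatrix}\Phi U\\ \eps I_r\\0\end{pmatrix},\qquad
\hat X=\begin{pmatrix}\Phi X\\0\\ \eps I_k\end{pmatrix},\qquad
\hat B=\begin{pmatrix}\Phi B\\0\\0\end{pmatrix}.
\]
The added rows give $(\hat U\ \hat X)$ full column rank for every $\phi$. Put
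\[
\tilde U=\hat U(\hat U^\top\hat U)^{-1/2},\qquad X_\perp=(I-\tilde U\tilde U^\top)\hat X,\qquad \tilde X=X_\perp(X_\perp^\top X_\perp)^{-1/2}.
\]
Then $(\tilde U\ \tilde X)$ has orthonormal columns. The rows $\tilde u_i$ and $\tilde x_i$, for $i\in[n_1]$, depend continuously on $\phi$, and both vanish when $\phi_i=0$. For $\phi'\in[0,1]^{n_2}$, define $\hat V,\hat X',\hat B',\tilde V,\tilde X'$ in the same way from $V,X',B'$.

\paragraph{1) Choice of $\phi$ and $\phi'$:}
Set
\[
\Delta_i=\sum_jH_{ij}(\tilde v_j\tilde v_j^\top-v_jv_j^\top),\qquad
h_i=\max\Big\{\frac{\|\tilde u_i\|^2}{4\rho_i},\ \frac{4g\|\tilde x_i\|^2}{\rho_i},\ \frac{\|\Delta_i\|_F^2}{81g^2}\Big\},
\]
and define $\Delta_j'$ and $h_j'$ by exchanging rows and columns. Consider the cube of pairs $(\phi,\phi')$ with $\phi=0$ on $S_0$ and $\phi'=0$ on $S_0'$. Map each free coordinate $\phi_i$ to the point of $[0,1]$ nearest to $\phi_i+1-h_i$, and treat $\phi_j'$ likewise. This map is continuous, so Brouwer's theorem gives a fixed point, which we use from now on. At the fixed point,
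\[
\phi_i>0\ \Longrightarrow\ h_i\le1,\qquad\qquad \phi_i<1\text{ and }i\notin S_0\ \Longrightarrow\ h_i\ge1.
\]
Hence
\begin{equation}\label{eq:caps}
\|\tilde u_i\|^2\le4\rho_i\quad\text{and}\quad\|\tilde x_i\|^2\le\frac{\rho_i}{4g}\quad\text{for all }i,\qquad\|\Delta_i\|\le9g\quad\text{if }\phi_i>0.
\end{equation}
The same statements hold for the columns. Let $S=\{i:\phi_i<1\}$ and $S'=\{j:\phi_j'<1\}$.

\paragraph{2) Bound of $\rho(S)+\nu(S')$:}
The matrix $G=\hat U^\top\hat U$ satisfies $G\preceq(1+\eps^2)I$. So both $G^{-1}$ and $G^{-1/2}$ dominate $(1-\eps^2)I$. Since $\tilde u_i=\phi_iG^{-1/2}u_i$, we have $\langle\tilde u_i,u_i\rangle\ge0$ for all $i$. Moreover, each of $\sum_{i\notin S}\|\tilde u_i\|^2$ and $\sum_{i\notin S}\langle\tilde u_i,u_i\rangle$ is at least
\[
(1-\eps^2)\sum_{i\notin S}\|u_i\|^2\ge r-\rho(S)-r\eps^2.
\]
As $\|\tilde U\|_F^2=\|U\|_F^2=r$, it follows that
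\begin{equation}\label{eq:close}
\sum_{i\in S}\|\tilde u_i\|^2\le\rho(S)+r\eps^2,\qquad\sum_i\|\tilde u_i-u_i\|^2\le2\big(\rho(S)+r\eps^2\big),
\end{equation}
and similarly for $\tilde V$. By \eqref{eq:caps},
\[
\|\tilde v_j\tilde v_j^\top-v_jv_j^\top\|_F\le(\|\tilde v_j\|+\|v_j\|)\|\tilde v_j-v_j\|\le3\sqrt{\nu_j}\,\|\tilde v_j-v_j\|.
\]
Lemma \ref{lem:mix} and \eqref{eq:close} therefore give $\sum_i\rho_i\|\Delta_i\|_F^2\le18g^2(\nu(S')+r\eps^2)$.

For $i\in S\setminus S_0$ we have $\rho_i\le\rho_ih_i$. Bounding the maximum in $h_i$ by a sum, and using $\|\tilde X\|_F^2=k$, we obtain
\[
\rho(S)\le\rho(S_0)+\tfrac14\big(\rho(S)+r\eps^2\big)+4gk+\tfrac29\big(\nu(S')+r\eps^2\big).
\]
Add the corresponding inequality for the columns. Since $\frac14+\frac29<\frac12$, this gives
\begin{equation}\label{eq:sizeeps}
\rho(S)+\nu(S')\le2\rho(S_0)+2\nu(S_0')+16gk+2r\eps^2.
\end{equation}

\paragraph{3) Lower bound of the sampled norm:}
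Let $\hat Z=\hat B\hat V^\top+\hat U\hat B'^\top+\hat X\hat X'^\top$. For $i\in[n_1]$ and $j\in[n_2]$ we have $\hat Z_{ij}=\phi_i\phi_j'Z_{ij}$. All other entries are $O(\eps)$, with a constant that does not depend on $\eps$, $\phi$ or $\phi'$. Thus
\begin{equation}\label{eq:split}
\sum_{i,j}W_{ij}\hat Z_{ij}^2=\|\hat Z\|_F^2+\sum_{i,j}H_{ij}\hat Z_{ij}^2-O(\eps^2).
\end{equation}
Put $\tilde B=(I-\tilde U\tilde U^\top)\hat Z\tilde V$ and $\tilde B'=\hat Z^\top\tilde U$, with rows $b_i$ and $b_j'$. The matrix $(I-\tilde U\tilde U^\top)\hat Z(I-\tilde V\tilde V^\top)$ equals $\tilde XC\tilde X'^\top$ for some $k\times k$ matrix $C$. So we have an orthogonal decomposition
\[
\hat Z=\tilde B\tilde V^\top+\tilde U\tilde B'^\top+\tilde XC\tilde X'^\top.
\]
Write $L^2=\|\tilde B\|_F^2+\|\tilde B'\|_F^2$, so that $\|\hat Z\|_F^2=L^2+\|C\|_F^2$. Note that $b_i=0$ if $\phi_i=0$, and $b_j'=0$ if $\phi_j'=0$. We now expand the square of $\hat Z_{ij}=b_i^\top\tilde v_j+\tilde u_i^\top b_j'+\tilde x_i^\top C\tilde x_j'$.

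If $\phi_i>0$, then \eqref{eq:caps} gives
\[
\sum_jH_{ij}\tilde v_j\tilde v_j^\top=\sum_jW_{ij}v_jv_j^\top-I+\Delta_i\succeq-(1-\kappa+9g)I.
\]
The same holds for the columns. Consequently
\[
\sum_{i,j}H_{ij}\big[(b_i^\top\tilde v_j)^2+(\tilde u_i^\top b_j')^2\big]\ge-(1-\kappa+9g)L^2.
\]
Each remaining term is an inner product of tensors. Lemma \ref{lem:mix} and \eqref{eq:caps} bound them as follows:
\begin{align*}
2\Big|\sum_{i,j}H_{ij}\langle b_i\otimes\tilde u_i,\ \tilde v_j\otimes b_j'\rangle\Big|&\le8g\|\tilde B\|_F\|\tilde B'\|_F\le4gL^2,\\
2\Big|\sum_{i,j}H_{ij}\langle b_i\otimes\tilde x_i,\ \tilde v_j\otimes C\tilde x_j'\rangle\Big|&\le2\sqrt g\,\|\tilde B\|_F\|C\|_F\le4g\|\tilde B\|_F^2\cdot2+\tfrac18\|C\|_F^2,\\
2\Big|\sum_{i,j}H_{ij}\langle\tilde u_i\otimes C^\top\tilde x_i,\ b_j'\otimes\tilde x_j'\rangle\Big|&\le2\sqrt g\,\|\tilde B'\|_F\|C\|_F\le4g\|\tilde B'\|_F^2\cdot2+\tfrac18\|C\|_F^2,\\
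\Big|\sum_{i,j}H_{ij}\langle\tilde x_i\otimes C^\top\tilde x_i,\ C\tilde x_j'\otimes\tilde x_j'\rangle\Big|&\le\tfrac14\|C\|_F^2.
\end{align*}
Here we used that $\sum_i\|C^\top\tilde x_i\|^2$ and $\sum_j\|C\tilde x_j'\|^2$ are at most $\|C\|_F^2$. Substituting in \eqref{eq:split} and using $42g\le\kappa\le1$,
\[
\sum_{i,j}W_{ij}\hat Z_{ij}^2\ge(\kappa-21g)L^2+\tfrac12\|C\|_F^2-O(\eps^2)\ge\frac\kappa2\|\hat Z\|_F^2-O(\eps^2).
\]
Since $W$ is nonnegative, the left side is at most $\sum_{i\notin S_0,\,j\notin S_0'}W_{ij}Z_{ij}^2$. Also $\|\hat Z\|_F^2\ge\sum_{i\notin S,\,j\notin S'}Z_{ij}^2$.

There are finitely many pairs $(S,S')$, so one of them occurs along a sequence $\eps\to0$. By \eqref{eq:sizeeps} and the last display, this pair satisfies \eqref{eq:size} and \eqref{eq:inj}. For the final assertion take $k=0$ and $S_0=S_0'=\emptyset$. Then \eqref{eq:size} forces $S=S'=\emptyset$.
\end{proof}

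The second lemma applies the first at every scale $\tau$. We will repeatedly use the identity
\begin{equation}\label{eq:int}
\frac12\int_0^\infty\min\{a,\ b/\tau^2\}\,d\tau=\sqrt{ab}\qquad(a,b\ge0).
\end{equation}

\begin{lemma}\label{lem:scale}
Assume \eqref{eq:standing}. Let $Z$ be any matrix, let $N=P_{T^\perp}(Z)$, and let $D$ be admissible. There is a function $F\ge0$, depending only on $N,\rho,\nu,g,\kappa$, with
\[
\frac12\int_0^\infty F(\tau)\,d\tau=\sqrt{288g/\kappa}\,\|N\|_*,
\]
such that for all $\tau>0$, $S_1\subseteq[n_1]$ and $S_1'\subseteq[n_2]$,
\begin{equation}\label{eq:scale}
\sum_{i,j}\min\Big\{D_{ij}^2,\frac{Z_{ij}^2}{\tau^2}\Big\}\le F(\tau)+2\rho(S_1)+2\nu(S_1')+\frac8{\kappa\tau^2}\sum_{i\notin S_1,\ j\notin S_1'}W_{ij}Z_{ij}^2.
\end{equation}
Consequently,
\begin{equation}\label{eq:nsp}
\sum_{i,j}|D_{ij}Z_{ij}|\le\sqrt{\frac{288g}\kappa}\,\|N\|_*+\sqrt{\frac8\kappa}\,\|D\|_F\|Z\|_W.
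\end{equation}
\end{lemma}

\begin{proof}
Let $N=\sum_ls_lf_lf_l'^\top$ be a compact singular value decomposition. Put $a_i=\sum_ls_lf_l(i)^2$ and $a_j'=\sum_ls_lf_l'(j)^2$, so that $\sum_ia_i=\sum_ja_j'=\|N\|_*$. Define
\[
F(\tau)=\sum_l\min\Big\{16g,\frac{8s_l^2}{\kappa\tau^2}\Big\}+\sum_i\min\Big\{2\rho_i,\frac{4ga_i^2}{\kappa\rho_i\tau^2}\Big\}+\sum_j\min\Big\{2\nu_j,\frac{4ga_j'^2}{\kappa\nu_j\tau^2}\Big\}.
\]
Its integral has the stated value by \eqref{eq:int}, because $\sqrt{128}+2\sqrt8=\sqrt{288}$.

Fix $\tau$. Let $\mathcal L$, $S_2$ and $S_2'$ be the sets of indices $l$, $i$ and $j$ at which the first argument attains the respective minimum. Put
\[
S_0=S_1\cup S_2,\qquad S_0'=S_1'\cup S_2',\qquad N_0=\sum_{l\notin\mathcal L}s_lf_lf_l'^\top.
\]

\paragraph{1) Bound of $N_0$ on the observed entries:}
Write $(N_0)_{ij}=\langle y_i,y_j'\rangle$, where $y_i=(\sqrt{s_l}f_l(i))_{l\notin\mathcal L}$ and $y_j'=(\sqrt{s_l}f_l'(j))_{l\notin\mathcal L}$. Then $(N_0)_{ij}^2=\langle y_i\otimes y_i,\,y_j'\otimes y_j'\rangle$, with $\|y_i\otimes y_i\|\le a_i$ and $\|y_j'\otimes y_j'\|\le a_j'$. Since $W=J+H$, Lemma \ref{lem:mix} gives
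\[
\sum_{i\notin S_0,\ j\notin S_0'}W_{ij}(N_0)_{ij}^2\le Q:=\sum_{l\notin\mathcal L}s_l^2+\frac g2\sum_{i\notin S_2}\frac{a_i^2}{\rho_i}+\frac g2\sum_{j\notin S_2'}\frac{a_j'^2}{\nu_j}.
\]
Clearly $\|N_0\|_F^2\le Q$ as well.

\paragraph{2) Bound at a single scale:}
Apply Lemma \ref{lem:core} to $Z-N_0$ with $k=|\mathcal L|$, and let $S,S'$ be the resulting sets. Let $R$ denote the last sum in \eqref{eq:scale}. Two uses of the triangle inequality give
\[
\Big(\sum_{i\notin S,\ j\notin S'}Z_{ij}^2\Big)^{1/2}\le\sqrt Q+\sqrt{\frac2\kappa}\big(\sqrt Q+\sqrt R\big)\le\sqrt{\frac{8(Q+R)}\kappa}.
\]
The second step uses $\kappa\le1$, the Cauchy--Schwarz inequality and $(1+\sqrt2)^2+2\le8$.

On the rows in $S$ and the columns in $S'$, bound the minimum in \eqref{eq:scale} by $D_{ij}^2$. Elsewhere bound it by $Z_{ij}^2/\tau^2$. By admissibility and \eqref{eq:size}, the left side of \eqref{eq:scale} is at most
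\[
\Big[16g|\mathcal L|+2\rho(S_2)+2\nu(S_2')+\frac{8Q}{\kappa\tau^2}\Big]+2\rho(S_1)+2\nu(S_1')+\frac{8R}{\kappa\tau^2}.
\]
The bracket equals $F(\tau)$, which proves \eqref{eq:scale}.

\paragraph{3) Integration over the scales:}
Take $S_1=S_1'=\emptyset$. The left side of \eqref{eq:scale} is also at most $\|D\|_F^2$, so it is at most
\[
F(\tau)+\min\Big\{\|D\|_F^2,\ \frac{8\|Z\|_W^2}{\kappa\tau^2}\Big\}.
\]
Integrating over $\tau$ and using \eqref{eq:int} on both sides gives \eqref{eq:nsp}.
\end{proof}

All three theorems also use the standard subgradient inequality \cite{CR}
\begin{equation}\label{eq:sub}
\|M+Z\|_*\ge\|M\|_*+\langle UV^\top,Z\rangle+\|N\|_*,\qquad N=P_{T^\perp}(Z).
\end{equation}
It follows by pairing $M+Z$ with $UV^\top+\sum_lf_lf_l'^\top$, a matrix of spectral norm one.

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Take $\kappa=\kappa_W$ and $g$ with $\gamma_W<g<\kappa/288$. Choose $\rho$ and $\nu$ as in Appendix \ref{app:notation}, so that \eqref{eq:standing} holds.

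Let $Z\ne0$ satisfy $P_\Omega(Z)=0$, so that $\|Z\|_W=0$. By the last assertion of Lemma \ref{lem:core}, $Z\notin T$, and hence $N\ne0$. Now \eqref{eq:sub} and \eqref{eq:nsp} with $D=UV^\top$ give
\[
\|M+Z\|_*-\|M\|_*\ge\big(1-\sqrt{288g/\kappa}\big)\|N\|_*>0.
\]
So $M$ is the only solution of \eqref{eq:nnm}. \qed

\subsection{Proof of Theorem \ref{thm:noisy}}\label{app:noisy}

Take $\kappa=\kappa_W$ and $g=\kappa/512$, so that $\sqrt{288g/\kappa}=3/4$. For (a), choose $\rho$ and $\nu$ as in Appendix \ref{app:notation}. For (b), take $\rho_i=\mu_0r/n_1$ and $\nu_j=\mu_0r/n_2$. In both cases \eqref{eq:standing} holds.

Put $Z=\hat M-M$. Since $M$ is feasible, $\|M+Z\|_*\le\|M\|_*$ and $\|Z\|_W\le2\delta\sqrt w$. By \eqref{eq:sub} and \eqref{eq:nsp},
\[
\|N\|_*\le|\langle UV^\top,Z\rangle|\le\tfrac34\|N\|_*+\sqrt{8r/\kappa}\,\|Z\|_W,
\]
and therefore
\begin{equation}\label{eq:N}
\|N\|_*\le4\sqrt{8r/\kappa}\,\|Z\|_W.
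\end{equation}

\paragraph{1) Bound of $\|Z\|_F$:}
We have $w\ge\kappa$, because $\kappa I\preceq\sum_jW_{ij}v_jv_j^\top\preceq wI$. Apply Lemma \ref{lem:core} to $Z-N\in T$, and then use \eqref{eq:N}:
\[
\|Z\|_F\le\|N\|_F+\sqrt{\frac2\kappa}\big(\|Z\|_W+\sqrt w\,\|N\|_F\big)\le\big[4\sqrt8(1+\sqrt2)+\sqrt2\big]\frac{\sqrt{rw}}\kappa\,\|Z\|_W.
\]
The bracket is less than $29$, which proves (a).

\paragraph{2) Bound of $\sum_{i,j}|Z_{ij}|$:}
The constant matrix with entries $\sqrt{\mu_0r/(n_1n_2)}$ is admissible and has Frobenius norm $\sqrt{\mu_0r}$. Since $\mu_0\ge1$, \eqref{eq:nsp} and \eqref{eq:N} yield
\[
\sqrt{\frac{\mu_0r}{n_1n_2}}\sum_{i,j}|Z_{ij}|\le4\sqrt{\frac{8\mu_0r}\kappa}\,\|Z\|_W\le8\sqrt8\,\delta\sqrt{\frac{\mu_0rw}\kappa}.
\]
As $8\sqrt8<23$, this proves (b). \qed

\subsection{Proof of Theorem \ref{thm:corrupt}}\label{app:corrupt}

Put $m=\mu_0r$, $\rho_i=m/n_1$, $\nu_j=m/n_2$, $c=m/\sqrt{n_1n_2}$ and $\alpha=10^{-4}\kappa$. Then $\lambda=10c/(\alpha p)$.

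Call a subset of $\Omega$ \emph{$t$-thin} if it has at most $tpn_2/m$ elements in each row and at most $tpn_1/m$ in each column. By the Schur test, a matrix supported on such a set with entries in $[-1,1]$ has spectral norm at most $tp/c$. So setting the uniform weights to zero on a $t$-thin set raises $\bar\gamma_W$ by at most $t$. By \textbf{A1}, it lowers $\kappa_W$ by at most $t$. The support $\Gamma$ of $P_\Omega(E)$ is $(\alpha/100)$-thin.

Let $Z$ be any matrix. Write $N=P_{T^\perp}(Z)$ and $\ell=\lambda\sum_{(i,j)\in\Omega\setminus\Gamma}|Z_{ij}|$.

\paragraph{1) An $\ell_1$ version of \eqref{eq:nsp}:}
Fix $\tau>0$ and let $\Lambda=\{(i,j)\in\Omega\setminus\Gamma:|Z_{ij}|>c\tau\}$. Let $S_1$ be the set of rows with more than $\alpha pn_2/m$ elements of $\Lambda$, and $S_1'$ the set of columns with more than $\alpha pn_1/m$. Counting shows that $\rho(S_1)$ and $\nu(S_1')$ are each at most $c^2|\Lambda|/(\alpha p)$.

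The part of $\Lambda$ outside these rows and columns is $\alpha$-thin. Set the weights to zero on this part and on $\Gamma$. The new weighting satisfies \eqref{eq:standing} with $g=3\alpha$ and with $\kappa-2\alpha$ in place of $\kappa$. These parameters do not depend on $\tau$, so the same function $F$ serves for every $\tau$. Since $8/(\kappa-2\alpha)\le4/\alpha$, inequality \eqref{eq:scale} gives, for every admissible $D$,
\[
\sum_{i,j}\min\Big\{D_{ij}^2,\frac{Z_{ij}^2}{\tau^2}\Big\}\le F(\tau)+\frac4{\alpha p}\sum_{(i,j)\in\Omega\setminus\Gamma}\min\Big\{c^2,\frac{Z_{ij}^2}{\tau^2}\Big\}.
\]
Integrate over $\tau$. As $\sqrt{864\alpha/(\kappa-2\alpha)}\le0.3$, we get
\begin{equation}\label{eq:l1}
\sum_{i,j}|D_{ij}Z_{ij}|\le0.3\|N\|_*+0.4\,\ell.
\end{equation}

\paragraph{2) Comparison of the objective values:}
Let $R_{ij}=\lambda\operatorname{sign}(Z_{ij})$ on $\Gamma$ and $R_{ij}=0$ elsewhere. Thinness of $\Gamma$ gives $\|R\|\le0.1$. Together with \textbf{A1}, it also shows that row $i$ of $RV$ has norm at most $0.1\sqrt{\rho_i}$. Hence row $i$ of
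\[
P_T(R)=RVV^\top+UU^\top R(I-VV^\top)
\]
has norm at most $0.2\sqrt{\rho_i}$. The columns are bounded in the same way, so $(UV^\top-P_T(R))/1.2$ is admissible.

By \eqref{eq:sub}, the triangle inequality and \eqref{eq:l1}, the objective at $M+Z$ exceeds the objective at $M$ by at least
\begin{align*}
\langle UV^\top-R,Z\rangle+\|N\|_*+\ell&=\langle UV^\top-P_T(R),Z\rangle-\langle R,N\rangle+\|N\|_*+\ell\\
&\ge-1.2\,(0.3\|N\|_*+0.4\ell)+0.9\|N\|_*+\ell\ \ge\ \tfrac12(\|N\|_*+\ell).
\end{align*}
If the last quantity is zero, then \eqref{eq:l1} with a positive constant matrix $D$ shows that $Z=0$. \qed

\section{Proof of the Propositions}\label{app:examples}

We use the classical point--line incidence pattern. For a prime power $q$, index both rows and columns by $\F_q^2$, so that $n=q^2$. Join $(a,b)$ to $(x,y)$ when $b+y=ax$. The resulting matrix $A$ is symmetric, and each node has exactly one neighbor with any given first coordinate. In particular the pattern is $q$-regular.

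Two distinct nodes have one common neighbor if their first coordinates differ, and none otherwise. Hence $A^2=qI+J-I_q\otimes J_q$, whose eigenvalues on the complement of the constant vector are $0$ and $q$. Thus
\[
\sigma_2(A)=\|A-J/q\|=\sqrt q.
\]
The graph and its complement are regular, so $\xi_1=\xi_2=0$ and $\psi=\sqrt q$. These values are the same whether the pattern is read as a bipartite graph or as an undirected graph with loops.

\subsection{Proof of Proposition \ref{prop:false}}

Since $q$ is odd, the node $o=(0,1)$ is not adjacent to itself. Let $z$ be the indicator vector of the nodes not adjacent to $o$, and let $M=zz^\top$. Then \textbf{A1} holds with $\mu_0=q/(q-1)$. The hypothesis of Claim \ref{cl:lee} reads $\sqrt q>3q/(q-1)$, which is true for $q\ge11$.

Let $z'$ be obtained from $z$ by setting coordinate $o$ to zero. The matrices $zz^\top$ and $z'z'^\top$ differ only at the positions $(o,j)$ and $(j,o)$ with $z_j=1$. None of these is observed. However, $\|z'z'^\top\|_*=\|M\|_*-1$. \qed

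\subsection{Proof of Proposition \ref{prop:sharp}}

Choose disjoint sets $C_1,\dots,C_r\subseteq\F_q$ of size $m$, and call $K_l=C_l\times\F_q$ the $l$-th class. Let the columns of $U$ be the normalized indicator vectors of the classes, and let $M=UU^\top$. Then \textbf{A1} holds with $\mu_0r=q/m$.

Let $A'$ be any symmetric pattern and $W=qA'$. The Gram matrix at a node is diagonal, and its $l$-th entry is the number of neighbors in $K_l$ divided by $m$. Moreover $\bar\gamma_W=\|A'-J/q\|/m$.

Suppose that a nonempty proper subset $S$ of $K_1$ has no edge to $K_1\setminus S$. Changing the signs of the rows of $U$ indexed by $S$ then gives a second matrix that agrees with $M$ on the pattern. It has the same values of $\mu_0$, $\bar\gamma_W$ and $\kappa_W$. It remains to choose $A'$ and $S$.

\paragraph{1) Case (a):}
Take $q=t^2$, $m=t$ and $A'=A$. Let $C_1$ be the subfield $\F_t$, and let $S=\F_t\times\F_t$. If $a,b,x\in\F_t$, then $ax-b\in\F_t$. So $S$ has no edge to $K_1\setminus S$. Every node has $m$ neighbors in each class, which gives $\kappa_W=1$. Finally $\bar\gamma_W=\sqrt q/m=1$ and $d=q=\mu_0^2r^2$.

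\paragraph{2) Case (b):}
Arrange that $0\in C_1$, and let $S\subseteq\{0\}\times\F_q$ have $s$ elements. Obtain $A'$ from $A$ by deleting all edges between $S$ and $K_1\setminus S$ and adding all of $S\times S$.

A node of $S$ now has exactly $s$ neighbors in $K_1$. A node of $K_1\setminus S$ has lost at most one neighbor, so it keeps at least $m-1\ge s$ in $K_1$. All other neighbor counts equal $m$. Hence $\kappa_W=s/m$.

The deleted edges form disjoint stars with at most $m$ leaves each, so their matrix has norm at most $\sqrt m$. The matrix of the added edges has norm at most $s$. Therefore $\bar\gamma_W\le(\sqrt q+\sqrt m+s)/m\le3s/m$. \qed

\section{Other Lemmas}

\begin{lemma}\label{lem:mix}
Assume \eqref{eq:standing}. For any vectors $y_i$ and $y_j'$ in a common Euclidean space,
\[
\sum_i\rho_i\Big\|\sum_jH_{ij}y_j'\Big\|^2\le g^2\sum_j\frac{\|y_j'\|^2}{\nu_j},\qquad
\Big|\sum_{i,j}H_{ij}\langle y_i,y_j'\rangle\Big|\le g\Big(\sum_i\frac{\|y_i\|^2}{\rho_i}\Big)^{1/2}\Big(\sum_j\frac{\|y_j'\|^2}{\nu_j}\Big)^{1/2}.
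\]
\end{lemma}

\begin{proof}
Let $P$ be the matrix with rows $y_j'/\sqrt{\nu_j}$. The first inequality says that $\|\diag(\sqrt{\rho_i})H\diag(\sqrt{\nu_j})P\|_F\le g\|P\|_F$, which holds by \eqref{eq:standing}. The second follows from the first by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:dense}
If $r\ge2$ and \textup{\textbf{A2}} holds with $\theta<1$ on a $d$-regular $n\times n$ pattern, then $n/d\le2+2\pi/\sqrt{1-\theta}$.
\end{lemma}

\begin{proof}
Let $L=\lfloor n/(2d)\rfloor$. We may assume that $L\ge1$. Let $z_i\in\R^2$ consist of the first two coordinates of $u_i$. Since $\sum_i\|z_i\|^2=2$, at least $n/2$ indices have $\|z_i\|^2\le4/n$.

Divide the lines through the origin into $L$ sectors of angle $\pi/L$. One sector contains $d$ of these vectors; let $S$ be their index set. A unit vector $x$ orthogonal to the bisector of this sector satisfies
\[
\frac nd\sum_{i\in S}\langle x,z_i\rangle^2\le4\Big(\frac\pi{2L}\Big)^2.
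\]
By \textbf{A2}, the left side is at least $1-\theta$. So $L\le\pi/\sqrt{1-\theta}$, and the claim follows from $n/(2d)<L+1$.
\end{proof}

\end{document}
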